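# Price of Information in Risk-Sensitive Linear Quadratic Deep Structured Teams: A Threshold for Sharing the Deep States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which deep states a large linear quadratic deep structured team must share in order to approach its centralized optimum. The noises are independent and Gaussian, the influence factors are bounded, and the risk factor of the average cost is proportional to the number $n$ of agents, so that risk aversion does not vanish with $n$. To every periodic, finite-memory, linear way of sharing the deep states we attach an explicit index $\gamma$ that does not depend on $n$. If $\gamma<1$, a linear strategy loses $O(1/n)$. If $\gamma>1$, every measurable strategy loses a positive constant for all large $n$, even if each agent also observes a bounded number of others. For homogeneous teams without sharing, and under a stability condition, we determine the limiting loss near $\gamma=1$ up to constant factors. We also construct teams without sharing in which a nonlinear strategy beats all affine ones by an arbitrarily large factor, uniformly in $n\ge4$.

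## I. Introduction

Power grids, supply chains and other large networks are run by many decision makers, each of whom sees a small part of the system. Their operators care about rare, costly events as well as about average performance. Since system-wide measurements are expensive, it is important to know which of them are needed.

This question is hard because an agent may use its action to signal to others. Nonlinear strategies can then outperform linear ones in linear quadratic problems [1], by an unbounded factor [2]. A proof that a measurement is necessary must therefore exclude every signaling scheme.

In deep structured teams [3], which extend mean-field teams [4], the agents interact through a few weighted averages called deep states, and sharing these averages recovers the centralized optimum. Fathi, Arabneydi and Aghdam [5] study policy gradient methods for the risk-sensitive version of this model. The loss from withholding deep states is called the price of information. It is shown in [3] to vanish for large populations, in line with the risk-neutral results of [4], [6], [7].

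However, in [3] and [5] the risk factor $\lambda$ is fixed and multiplies the average cost, so risk aversion itself vanishes as $n\to\infty$; see also [8]. Risk aversion persists if $\lambda=\kappa n$. Under this scaling, $n$ identical uncoupled agents have exactly the optimal cost of one agent with risk factor $\kappa$. Many-agent limits of cooperative risk-sensitive control are studied with centralized information in [9], and games with individual exponential costs in [10], [11]. To our knowledge, the information that a team needs when $\lambda=\kappa n$ has not been characterized.

In this paper, we give such a characterization for Gaussian noises, bounded influence factors and periodic finite-memory linear sharing, whenever the centralized Riccati equations are solvable.

- The price of information is $O(1/n)$ if an explicit index $\gamma$ is below one (Theorem 1). It is bounded away from zero, over all measurable strategies, if $\gamma$ is above one (Theorem 2). The case $\gamma=1$ is not decided in this generality.
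- For homogeneous teams without sharing that satisfy a stability condition, we give matching bounds at and near $\gamma=1$. Linear strategies achieve the upper bound (Theorem 3).
- In some teams without sharing, Witsenhausen's phenomenon survives the large-population limit with an arbitrarily large gap (Theorem 4). No search over linear strategies, including policy gradient, can approach their optimum.

Lemma 1 and Theorem 1 rest on the gauge transformation of [3] and on classical risk-sensitive control and filtering [12]–[14]. The link between exponential costs and $H_\infty$ norms is due to [15]. Our main contribution is the converse, Theorem 2, whose proof uses contiguity in the sense of Le Cam [16].

Section II states the problems, and Sections III and IV contain the results. Section V gives examples, Section VI discusses implementation, and Section VII concludes.

## II. Problem Formulation

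Throughout, $|x|_M^2=x^\top Mx$, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The symbol $(\cdot)_+$ denotes the positive part of a number or Hermitian matrix, and $\mathcal N(\cdot\,;m,\Sigma)$ is a Gaussian density. We write $x_{1:t}=(x_1,\dots,x_t)$.

### A. Model

There are $n$ agents in $S$ sub-populations. Agent $i$ belongs to sub-population $s(i)$ and has state $x^i_t$, action $u^i_t$ and influence factors $\alpha^i\in\mathbb R^{f(s(i))}$, where
$$\frac1n\sum_{i:s(i)=s}\alpha^i(\alpha^i)^\top=I,\qquad |\alpha^i|\le\alpha_{\max}.$$
Let $\Phi_i$ be the matrix with $S$ column blocks whose block $s(i)$ is $(\alpha^i)^\top\otimes I$ and whose other blocks are zero. Here $I$ has the dimension of the local state. Define $\Psi_i$ likewise with the dimensions of the actions. The deep state, the deep action and the deviations from them are
$$\bar x=\frac1n\sum_i\Phi_i^\top x^i,\quad \bar u=\frac1n\sum_i\Psi_i^\top u^i,\quad \Delta x^i=x^i-\Phi_i\bar x,\quad \Delta u^i=u^i-\Psi_i\bar u .$$
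The same notation applies to other vectors of these dimensions. For matrices $X(s)$, put $X_i=X(s(i))$ and $X^\circ=\operatorname{diag}(I_{f(s)}\otimes X(s))_{s=1}^S$.

The initial states are zero, and the dynamics and per-step cost are
$$x^i_{t+1}=A_ix^i_t+B_iu^i_t+\Phi_i(\bar A\bar x_t+\bar B\bar u_t)+w^i_t,$$
$$c_t=\frac1n\sum_i\big(|x^i_t|^2_{Q_i}+|u^i_t|^2_{R_i}\big)+|\bar x_t|^2_{\bar Q}+|\bar u_t|^2_{\bar R}.$$
The noises $w^i_t$ are independent, centered and Gaussian with covariance $W_i>0$. Up to a rescaling of the weights, this is the model of [5] with sub-populations of fixed proportions. The team is *homogeneous* if $S=f(1)=1$ and all $\alpha^i=1$.

**Definition 1 (Sharing pattern).** A sharing pattern is a public signal
$$y_t=Y_t(\bar x):=\sum_{k=0}^{h}C_{t,k}\bar x_{t-k},$$
where the matrices $C_{t,k}$ are periodic in $t$ and $\bar x_t=0$ for $t\le1$.

This covers deep-state sharing ($y_t=\bar x_t$) as well as partial, delayed and periodic sharing. Agent $i$ may also observe a set $\mathcal O_i$ of at most $k_{\max}$ other agents. Thus a strategy $g$ consists of Borel maps
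$$u^i_t=g^i_t\big(x^i_{1:t},\,(x^j_{1:t})_{j\in\mathcal O_i},\,y_{1:t},\,\varpi\big),$$
where $\varpi$ is a random seed independent of the noises. Any learning algorithm that runs on this information is such a strategy. *No sharing* means that $y_t=0$ and $k_{\max}=0$.

### B. Problem statement

For the risk factor $\lambda=\kappa n$ with $\kappa>0$, let
$$J_n(g)=\limsup_{T\to\infty}\frac1{\kappa nT}\log\mathbb E\exp\Big(\kappa n\sum_{t=1}^Tc_t\Big).$$
Let $J_n^*$ be the optimal cost when everyone observes all states. The price of information is
$$\mathrm{PoI}_n=\inf_gJ_n(g)-J^*_n\in[0,\infty].$$
As $n$ grows, the system matrices, the sharing pattern, $\kappa$, $\alpha_{\max}$ and $k_{\max}$ stay fixed. The influence factors and the sets $\mathcal O_i$ may vary with $n$.

**Problem 1.** Determine the sharing patterns for which $\mathrm{PoI}_n\to0$.

**Problem 2.** When nothing is shared, estimate the limiting price and decide whether linear strategies can approach it.

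## III. Main Results for Problem 1

We first express the price of information as the cost of an auxiliary system. We then define the index and treat each side of the threshold.

Put $\mathbf A=A^\circ+\bar A$, and define $\mathbf B,\mathbf Q,\mathbf R$ in the same way. We call $(A(s),B(s),Q(s),R(s),W(s))$ the *local tuples* and $(\mathbf A,\mathbf B,\mathbf Q,\mathbf R,W^\circ)$ the *deep tuple*. For a tuple $(A,B,Q,R,W)$ and a matrix $P\ge0$ with $2\kappa P<W^{-1}$, define
$$\begin{gathered}\Sigma=(W^{-1}-2\kappa P)^{-1},\quad G=\Sigma W^{-1},\quad H=R+B^\top PGB,\\ \theta=-H^{-1}B^\top PGA,\quad \mathcal R(P)=Q+A^\top PGA-\theta^\top H\theta .\end{gathered}\tag{1}$$

**Assumption 1.** Each of the $S+1$ tuples has $Q\ge0$ and $R>0$, and admits some $P\ge0$ with $2\kappa P<W^{-1}$ and $\mathcal R(P)\le P$.

The map $\mathcal R$ is monotone, because
$$|x|^2_{\mathcal R(P)}=\min_u\max_w\Big\{|x|_Q^2+|u|_R^2+|Ax+Bu+w|^2_P-\tfrac1{2\kappa}|w|^2_{W^{-1}}\Big\}.$$
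Hence the iterates $\mathcal R^m(0)$ increase to a fixed point with $2\kappa P<W^{-1}$. From now on, matrices without a time index are computed from these fixed points. Those of the deep tuple are written $\bar\Sigma,\bar G,\bar H,\bar\theta$. Let
$$D=\bar\theta-\theta^\circ,\qquad F=\bar G(\mathbf A+\mathbf B\theta^\circ),\qquad E=\bar G\mathbf B .$$
None of these matrices depends on $n$.

For a horizon $T$, put $P_t=\mathcal R(P_{t+1})$, and compute the matrices with time index $t$ from $P_{t+1}$. We use two terminal conditions: the *zero* one, $P_{T+1}=0$, and the *stationary* one, in which $P_{T+1}$ is the fixed point. Let $\delta^i_t=u^i_t-\theta_{t,i}x^i_t$. The *tilted system* starts from zero and obeys
$$\begin{aligned}\Delta x^i_{t+1}&=G_{t,i}(A_i\Delta x^i_t+B_i\Delta u^i_t)+\Delta\xi^i_t,\\ \bar x_{t+1}&=F_t\bar x_t+E_t\bar\delta_t+\zeta_t/\sqrt n ,\end{aligned}\tag{2}$$
where $\xi^i_t$ and $\zeta_t$ are independent centered Gaussian vectors with covariances $\Sigma_{t,i}$ and $\bar\Sigma_t$. Denote its law by $\tilde{\mathsf P}$ and its expectation by $\tilde{\mathbb E}$. Define the loss
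$$\ell_t=\frac1n\sum_i|\Delta\delta^i_t|^2_{H_{t,i}}+|\bar\delta_t-D_t\bar x_t|^2_{\bar H_t}\ \ge0.\tag{3}$$

**Lemma 1.** *Under Assumption 1, every strategy satisfies*
$$J_n(g)-J_n^*\le\limsup_{T\to\infty}\frac1{\kappa nT}\log\tilde{\mathbb E}\exp\Big(\kappa n\sum_{t=1}^T\ell_t\Big)$$
*for the stationary terminal condition. For the zero terminal condition, equality holds.*

*Proof.* In each sub-population, complete the normalized feature vectors to an orthonormal basis. In this basis, the system and the total cost $nc_t$ split into one copy of the deep tuple, with state $\sqrt n\,\bar x_t$, and copies of the local tuples. The copies have independent noises. For each copy, completing the square gives
$$\begin{aligned}&\mathcal N(x';Ax+Bu,W)\,e^{\kappa(|x|_Q^2+|u|_R^2+|x'|_P^2-|x|^2_{\mathcal R(P)})}\\&\qquad=(\det G)^{1/2}\,e^{\kappa|u-\theta x|_H^2}\,\mathcal N(x';G(Ax+Bu),\Sigma).\end{aligned}$$
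Multiply over the copies and over time, and integrate. For every strategy, centralized or not, we obtain
$$\mathbb E\,e^{\kappa n(\sum_tc_t+V)}=e^{\kappa n\sum_tj_t}\ \tilde{\mathbb E}\,e^{\kappa n\sum_t\ell_t}.$$
Here $V\ge0$ is the terminal cost, and $2\kappa nj_t$ is the sum of $\log\det G_t$ over the copies.

Let $j$ be the stationary value of $j_t$. For the zero terminal condition, $V=0$ and $T^{-1}\sum_tj_t\to j$, so $J_n^*\ge j$. For the stationary one, the strategy $\delta^i_t=\Psi_iD\bar x_t$ gives $\ell_t=0$. Thus $J^*_n=j$, and both claims follow. ∎

**Definition 2 (Sharing index).** A path $e_{1:\tau}$ in the deep state space is *invisible* if $e_1=0$ and $Y_t(e)=0$ for all $t\le\tau$. The sharing index is
$$\gamma=\sup\ \frac{2\kappa\sum_{t=1}^{\tau}|De_t|^2_{\bar H}}{\sum_{t=1}^{\tau-1}|e_{t+1}-Fe_t|^2_{\bar\Sigma^{-1}}}\ \in[0,\infty].\tag{4}$$
The supremum is over all $\tau$ and all nonzero invisible paths, and $\gamma=0$ if there are none.

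The numerator measures the damage done when the team fails to react to the path. The denominator measures how unlikely the path is.

### A. Below the threshold

**Theorem 1.** *Let Assumption 1 hold and let $\gamma<1$. For every $n$, there is a linear strategy $g$ that uses only local states and the public signal and satisfies*
$$J_n(g)-J^*_n\le\frac{\operatorname{rank}D}{2\kappa n}\log\frac1{1-\gamma}.$$

*Proof.* Put $M=D^\top\bar HD$. We construct estimates $\hat e_t$, linear in $Y_1(e),\dots,Y_t(e)$, such that the forms
$$q_t(e)=\frac12\sum_{k<t}|e_{k+1}-Fe_k|^2_{\bar\Sigma^{-1}}-\kappa\sum_{k<t}|e_k-\hat e_k|_M^2$$
are positive definite on the paths $e_{1:t}$ with $e_1=0$. For $t=1$ this space is trivial.

Suppose that $q_t$ is positive definite. Let $\Pi_t$ be the $q_t$-orthogonal projection onto the invisible paths, and set $\hat e_t=(e-\Pi_te)_t$. This linear map vanishes on invisible paths, so it depends only on $Y_1(e),\dots,Y_t(e)$.

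On an invisible path all the estimates vanish. Since $\gamma<1$, (4) then gives $\kappa|e_t|^2_M\le\gamma q_t(e)$. Therefore every path satisfies
$$\kappa|e_t-\hat e_t|^2_M=\kappa|(\Pi_te)_t|_M^2\le\gamma\, q_t(\Pi_te)\le\gamma\, q_t(e).$$
It follows that $q_{t+1}$ is positive definite. The form on the left has rank at most $\operatorname{rank}D$, so
$$\int \exp\big(-q_t+\kappa|e_t-\hat e_t|^2_M\big)\le(1-\gamma)^{-\operatorname{rank}D/2}\int \exp(-q_t).$$
Integrating $\exp(-q_{t+1})$ over $e_{t+1}$ gives the integrand on the left times $\det(2\pi\bar\Sigma)^{1/2}$. By induction, the Gaussian process $e_{t+1}=Fe_t+\zeta_t$, $e_1=0$, satisfies
$$\tilde{\mathbb E}\exp\Big(\kappa\sum_{t=1}^T|e_t-\hat e_t|^2_M\Big)\le(1-\gamma)^{-T\operatorname{rank}D/2}.\tag{5}$$

Now let every agent run
$$u^i_t=\theta_ix^i_t+\Psi_i\nu_t,\qquad \nu_t=D(z_t+\hat e_t/\sqrt n),\qquad z_{t+1}=Fz_t+E\nu_t,\quad z_1=0,$$
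where $\hat e_t$ is evaluated on the signals $\sqrt n\,(y_k-Y_k(z))$, $k\le t$. In the stationary tilted system, $\bar x_t=z_t+e_t/\sqrt n$ and $\Delta\delta^i_t=0$. Hence $n\ell_t=|e_t-\hat e_t|_M^2$. Apply (5) and Lemma 1. ∎

### B. Above the threshold

For the tilted system with horizon $m+\tau$ and the zero terminal condition, define
$$\mathcal B(n,m,\tau)=\inf_g\frac1n\log\tilde{\mathbb E}\exp\Big(\kappa n\sum_{t=1}^\tau\ell_t\Big)\ \ge 0,\tag{6}$$
where the infimum is over strategies without a seed.

**Lemma 2.** *Let Assumption 1 hold, and let $\tau'\ge\tau$ be a multiple of the period of the sharing pattern. Then*
$$\mathrm{PoI}_n\ge\frac1{\kappa\tau'}\liminf_{m\to\infty}\mathcal B(n,m,\tau).$$
*This remains true if everyone also observes all states with delay $\tau$.*

*Proof.* Use the zero terminal condition and cut the horizon into blocks of length $\tau'$. Consider a block starting at $t_0$, and condition on the seed and on all states up to time $t_0$.

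Subtract from the states and actions the noiseless trajectory of (2) that starts at the joint state $x_{t_0}$ and has $\ell_t=0$. The differences obey (2) from the zero state. They have the same loss, because $\ell_t$ is the squared norm of a linear map that vanishes on the subtracted trajectory. The observations change by known constants. During the first $\tau$ steps of the block, the delayed states are also known constants.

The differences therefore come from a strategy that is admissible in (6), with $m=T-t_0+1-\tau$. Since $\ell_t\ge0$, the conditional expectation of $\exp(\kappa n\sum\ell_t)$ over the block is at least $e^{n\mathcal B(n,m,\tau)}$. Apply this from the last complete block backwards. For each $m_0$, the number of blocks with $m<m_0$ is bounded in $T$. The equality in Lemma 1 completes the proof. ∎

**Theorem 2.** *Let Assumption 1 hold and let $\gamma>1$. Then*
$$\liminf_{n\to\infty}\mathrm{PoI}_n>0 .$$
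*This remains true if everyone also observes all states with delay $\tau$, where $\tau$ is the length of any invisible path whose ratio in (4) exceeds one.*

*Proof.* Fix such a path $e_{1:\tau}$ and suppose that the claim fails. By Lemma 2, along a sequence with $n\to\infty$ and $m\to\infty$, there are strategies without a seed such that
$$\tilde{\mathbb E}\exp\Big(\kappa n\sum_{t=1}^\tau\ell_t\Big)\le e^{n\epsilon_n},\qquad\epsilon_n\to0.\tag{7}$$
Along this sequence, the matrices at times $1,\dots,\tau$ converge to the stationary ones. The constants below depend on neither $n$ nor the agent.

We compare a scenario in which the deep state stays near zero with one in which it follows $e$. The agents must hardly react in the first scenario. They cannot reliably distinguish it from the second, where failing to react is too costly.

*Step 1: two scenarios.* For $\sigma\in\{0,1\}$, let $\mathsf P_\sigma$ be the law obtained by keeping the first equation of (2) and replacing the second by
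$$\bar x_{t+1}=\sigma e_{t+1}+\zeta_t/\sqrt n .$$
Since $e$ is invisible, $y_{1:\tau}$ is the same function of $\zeta$ in both scenarios. Comparing the Gaussian transition densities shows that, on the states up to time $t$,
$$\frac{d\tilde{\mathsf P}}{d\mathsf P_\sigma}\ge e^{-nI_t},\qquad I_t:=\frac12\sum_{k<t}|\bar x_{k+1}-F_k\bar x_k-E_k\bar\delta_k|^2_{\bar\Sigma_k^{-1}}.$$
By (7) and Markov's inequality, with $\mathsf P_\sigma$-probability at least $1-\tau e^{-\sqrt n}$,
$$\kappa\sum_{k\le t}\ell_k\le I_t+\epsilon_n+n^{-1/2}\qquad\text{for all }t\le\tau.\tag{8}$$

Let $\rho_t^2=\frac1n\sum_i|\delta^i_t|^2=\frac1n\sum_i|\Delta\delta^i_t|^2+|\bar\delta_t|^2$. By (3), $\rho_t^2\le C(\ell_t+|\bar x_t|^2)$. The quantity $I_t$ involves $\bar\delta_k$ only for $k<t$. Hence induction on $t$ shows that (8) implies
$$\max_t\rho_t^2\le C'\big(\max_t|\bar x_t|^2+\epsilon_n+n^{-1/2}\big).$$
This has two consequences:

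- (i) $\rho_t\to0$ in $\mathsf P_0$-probability for every $t\le\tau$.
- (ii) For some constant $b$, the event $\mathcal G=\{\rho_t\le b,\ |\bar x_t|\le b\text{ for all }t\le\tau\}$ has probability tending to one in both scenarios.

*Step 2: what one agent sees.* Define the local innovations
$$v^j_t=x^j_{t+1}-G_{t,j}(A_jx^j_t+B_ju^j_t).\tag{9}$$
In both scenarios,
$$v^j_t=\Delta\xi^j_t+\Phi_j\mu_t,\qquad\mu_t:=\bar x_{t+1}-G^\circ_t(A^\circ\bar x_t+B^\circ\bar u_t).$$
On $\mathcal G$, we have $|\mu_t|\le b'$ for a constant $b'$.

Fix an agent $i$. Let $\mathcal S_i$ consist of $i$ and the agents reached from $i$ by at most $\tau$ observation links. This set has at most $(k_{\max}+1)^\tau$ elements. Put $V_t=(v^j_t)_{j\in\mathcal S_i}$. Solving (9) forward in time shows that $\delta^i_{1:\tau}$ is a function of $(V_{1:\tau-1},y_{1:\tau})$, and this function does not depend on $\sigma$.

The covariance $\Lambda_t$ of $(\Delta\xi^j_t)_{j\in\mathcal S_i}$ has blocks $\mathbb 1(j=l)\Sigma_{t,j}-\frac1n\Phi_j\Sigma_t^\circ\Phi_l^\top$. Since $\|\Phi_j\|\le\alpha_{\max}$, both $\Lambda_t$ and $\Lambda_t^{-1}$ are uniformly bounded for large $n$.

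*Step 3: comparison of the scenarios.* Let $\mathcal F_t$ be generated by all of $\zeta_{1:\tau-1}$ and by $(\Delta\xi^j_{1:t-1})_{j\le n}$. Then $\mu_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $V_t$ is Gaussian with mean $(\Phi_j\mu_t)_{j\in\mathcal S_i}$ and covariance $\Lambda_t$. Hence
$$L_t=\prod_{k<t}\frac{\mathcal N(V_k;0,\Lambda_k)}{\mathcal N(V_k;(\Phi_j\mu_k)_{j\in\mathcal S_i},\Lambda_k)}$$
is a positive martingale with $L_1=1$.

Define $d\mathsf R_\sigma=L_\tau\, d\mathsf P_\sigma$. Under $\mathsf R_\sigma$, the sequence $\zeta$ keeps its law, and the $V_t$ are independent centered Gaussian vectors with covariances $\Lambda_t$, independent of $\zeta$. Thus $(V,y)$ has the same law under $\mathsf R_0$ and $\mathsf R_1$.

For $\eta,r>0$, consider the events
$$\mathcal E_i=\{\max_t|\delta^i_t|>\eta\},\qquad\mathcal V=\{\max_t|V_t|\le r\}.$$
Both are determined by $(V,y)$. Let $t^*$ be the first $t<\tau$ with $|\mu_t|>b'$, and let $t^*=\tau$ if there is none. This is a stopping time, and $t^*=\tau$ on $\mathcal G$. If $|V_k|\le r$ for all $k<t^*$, then $K_r^{-1}\le L_{t^*}\le K_r$ for a constant $K_r$. Therefore
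$$\mathsf P_1(\mathcal E_i\cap\mathcal V\cap\mathcal G)\le K_r\mathsf R_1(\mathcal E_i\cap\mathcal V)=K_r\mathsf R_0(\mathcal E_i\cap\mathcal V).$$

The event $\mathcal E_i\cap\mathcal V$ is contained in
$$\{|V_k|\le r\text{ for all }k<t^*\}\cap\big(\{t^*<\tau\}\cup\mathcal E_i\big).$$
This last event belongs to $\mathcal F_{t^*}$, on which $d\mathsf R_0/d\mathsf P_0=L_{t^*}$. Its $\mathsf R_0$-probability is therefore at most $K_r(\mathsf P_0(\mathcal G^c)+\mathsf P_0(\mathcal E_i))$. We conclude that
$$\mathsf P_1(\mathcal E_i)\le K_r^2\big(\mathsf P_0(\mathcal E_i)+\mathsf P_0(\mathcal G^c)\big)+\mathsf P_1(\mathcal G^c)+\mathsf P_1(\mathcal V^c\cap\mathcal G).\tag{10}$$
On $\mathcal G$ we have $|v^j_t|\le|\Delta\xi^j_t|+\alpha_{\max}b'$. So the last term of (10) tends to zero as $r\to\infty$, uniformly in $i$ and $n$.

*Step 4: contradiction.* Let $p_\eta$ be the fraction of agents for which $\mathcal E_i$ occurs. Since $p_\eta\le\min(1,\eta^{-2}\sum_t\rho_t^2)$, its $\mathsf P_0$-expectation tends to zero by (i). Average (10) over $i$, let $n\to\infty$, and then let $r\to\infty$. This gives $p_\eta\to0$ in $\mathsf P_1$-probability.

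By the Cauchy–Schwarz inequality,
$$|\bar\delta_t|\le\alpha_{\max}\big(\eta+\sqrt{p_\eta}\,\rho_t\big).$$
Since $\eta$ is arbitrary, (ii) yields $\bar\delta_t\to0$ in $\mathsf P_1$-probability. Also $\bar x_t\to e_t$ in $\mathsf P_1$-probability. Take $t=\tau$ in (8), keep only the second term of (3), and pass to the limit:
$$\kappa\sum_{t\le\tau}|De_t|^2_{\bar H}\le\frac12\sum_{t<\tau}|e_{t+1}-Fe_t|^2_{\bar\Sigma^{-1}}.$$
This contradicts the choice of $e$. ∎

**Remark 1.** The agents can influence the noiseless public signal, and the proof places no restriction on how they use it. The argument is by contradiction and gives no explicit value for the limiting price. The next section gives quantitative bounds in a special case.

## IV. Main Results for Problem 2

In this section, the team is homogeneous and there is no sharing.

**Assumption 2.** There is $K>1$ such that:

- (I) $\kappa$, $1/\kappa$ and the norms of $B,G,D,E,H^{\pm1},\bar H,\Sigma^{\pm1},\bar\Sigma^{\pm1}$ are at most $K$.
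- (II) $\|X^t\|\le K(1-1/K)^t$ for all $t\ge0$, where $X$ is any of $F$, $F_0:=G(A+B\theta)$ and $F+ED$.

Define
$$\mathsf T(z)=\sqrt{2\kappa}\,\bar H^{1/2}D(zI-F)^{-1}\bar\Sigma^{1/2},\qquad\Gamma(\omega)=\|\mathsf T(e^{\mathrm i\omega})\|^2 .$$
Every path starting at zero is now invisible, so $\gamma=\max_\omega\Gamma(\omega)$. Put
$$\mathcal I=\frac1{2\pi}\int_{-\pi}^{\pi}(\Gamma(\omega)-1)_+^2\,d\omega .$$

**Theorem 3.** *Consider a homogeneous team without sharing under Assumptions 1 and 2. There are $c_1,c_2>0$ and $\gamma_0>1$, depending only on $K$ and the dimensions, such that if $\gamma\le\gamma_0$, then*
$$c_1\mathcal I\le\liminf_{n\to\infty}\mathrm{PoI}_n\le\limsup_{n\to\infty}\mathrm{PoI}_n\le c_2\mathcal I .$$
*The upper bound holds even if only linear strategies are allowed. In particular, $\mathrm{PoI}_n\to0$ when $\gamma=1$.*

*Proof.* Constants $c,C$ depend only on $K$ and the dimensions, and $C_\tau$ may also depend on $\tau$.

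*Upper bound.* For small $\eta>0$, let
$$\psi(\omega)=\tfrac12\log\frac{1-\eta}{\max(1,\Gamma(\omega))}\le0 .$$
This function is even and $C$-Lipschitz. Denote its Fourier coefficients by $\psi_k$, and put $L(z)=\psi_0+2\sum_{k\ge1}\psi_kz^{-k}$ and $O=e^L$. On the unit circle, $\operatorname{Re}L=\psi$. Hence
$$\|O\mathsf T\|_\infty^2\le1-\eta,\qquad|1-O|\le|L|,\qquad\|L\|_2^2\le2\|\psi\|_2^2\le C(\mathcal I+\eta^2).$$
For every integer $N\ge1$, the Cauchy–Schwarz inequality gives $\|L\|_\infty\le C(\sqrt N\|\psi\|_2+\|\psi'\|_2/\sqrt N)$. Thus $\|L\|_\infty$ is as small as we wish once $\gamma_0-1$ and $\eta$ are small.

Let $U=(zI-F)^{-1}$. The transfer function $I-DUE$ has the stable inverse $I+D(zI-F-ED)^{-1}E$. By the small-gain theorem,
$$\mathcal K=(1-O)(I-O\,DUE)^{-1}D$$
is causal and stable, with $\|\mathcal K\|\le C|L|$ on the circle. Use the strategy $u^i=\theta x^i+\mathcal Kx^i$. The stationary tilted system then splits into $n$ independent parts.

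In the deep part, $\bar x=U(E\bar\delta+\zeta/\sqrt n)$ and $\bar\delta=\mathcal K\bar x$. These equations give $\bar\delta-D\bar x=-O\,DU\zeta/\sqrt n$. So the deep part of $\kappa n\sum_t\ell_t$ is half the energy of standard white noise filtered by $O\mathsf T$. In each of the $n-1$ local parts, the map from noise to $\delta$ is
$$\mathcal K\big(I-(zI-F_0)^{-1}GB\mathcal K\big)^{-1}(zI-F_0)^{-1}.$$
It is stable and bounded by $C|L|$ on the circle.

For a standard Gaussian vector $w$ and a matrix with $\|X\|<1$,
$$\log\mathbb E\,e^{|Xw|^2/2}=-\tfrac12\log\det(I-X^\top X)\le\frac{\|X\|_F^2}{2(1-\|X\|^2)}.$$
Apply this to each part over a horizon $T$. Lemma 1 gives $J_n(g)-J_n^*\le C\|L\|_2^2+C/(\eta n)$. Let $n\to\infty$ and then $\eta\to0$.

*Lower bound.* Fix $\tau$, a large $m$, and a strategy for which the expectation in (6) is finite. Stack the innovations (9) as $v^i=v^i_{1:\tau-1}$, and write $\delta^i=\delta^i_{1:\tau}$. Each $\delta^i_t$ is a function of $v^i_{1:t-1}$. For $t<\tau$, put
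$$\varphi_t=\bar\Sigma_t^{-1/2}(\bar x_{t+1}-F_t\bar x_t-E_t\bar\delta_t).$$
Since also $\bar x_{t+1}=G_t(A+B\theta_t)\bar x_t+G_tB\bar\delta_t+\bar v_t$, there are matrices such that
$$\varphi=\mathcal L_1\bar v+\mathcal L_2\bar\delta,\qquad\kappa\sum_t\ell_t=\frac\kappa n\sum_{i,t}|\Delta\delta^i_t|^2_{H_t}+\frac12|\mathcal T\varphi+\mathcal L_3\bar\delta|^2.\tag{11}$$
As $m\to\infty$, these four matrices and $\mathcal L_1^{-1}$ converge to finite sections of transfer functions with state matrix $F$ or $F_0$. Their norms are therefore at most $C$ for large $m$.

Let $N=(\mathcal T^\top\mathcal T-I)_+$ and $X=\|N\|_F^2$. For a small $\varsigma>0$, let $\chi$ be centered Gaussian with covariance $\varsigma N$, independent of the $\xi^i$. Consider the law $\mathsf P$ under which
$$v^i=b+\mathcal L_1^{-1}\chi+\xi^i ,$$
with a deterministic vector $b$ chosen below. For the rest of the proof, $\mathbb E$ refers to $\mathsf P$.

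The deviations $\Delta v$ have the same law under $\mathsf P$ and $\tilde{\mathsf P}$. Under $\mathsf P$, the vector $\sqrt n\,\bar v$ is independent of them and has a density bounded uniformly in $n$. Comparing with (2) gives $\log(d\mathsf P/d\tilde{\mathsf P})\le n|\varphi|^2/2+C_\tau$. If $\varphi$ is square integrable, Jensen's inequality yields
$$\frac1n\log\tilde{\mathbb E}\,e^{\kappa n\sum_t\ell_t}\ge\mathbb E\Big[\kappa\sum_t\ell_t-\frac12|\varphi|^2\Big]-\frac{C_\tau}n.\tag{12}$$

The same inequality holds for each shorter horizon. If $\varphi_{1:t-1}$ and $\delta_{1:t-1}$ are square integrable, it shows that $\ell_t$ is integrable. Then $\delta_t$ and $\varphi_t$ are square integrable too. Since $b_t$ does not affect $\delta_{1:t}$, we can choose it so that $\mathbb E\varphi_t=0$. By induction, (12) applies with $\mathbb E\varphi=0$.

Put $\check\delta=\bar\delta-\mathbb E\bar\delta$ and $Z=\frac1n\sum_i\mathbb E|\delta^i-\mathbb E\delta^i|^2$. Then $\varphi=\chi+\mathcal L_1\bar\xi+\mathcal L_2\check\delta$. We need two estimates.

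First, the maximal correlation between functions of two jointly Gaussian vectors equals the maximal correlation between their linear functions [17, Ch. 10]. For $\chi$ and $v^i$, its square is at most $C\varsigma$. The $\delta^i$ are independent given $\chi$, so
$$\mathbb E|\check\delta|^2\le(C\varsigma+1/n)Z .$$

Second, Gaussian conditioning gives $\mathbb E\big|\mathbb E[\chi\mid v^i]\big|^2\le C\varsigma^2X$. Since $\delta^i$ is a function of $v^i$, every matrix $\mathcal L$ satisfies
$$|\mathbb E\langle\mathcal L\chi,\check\delta\rangle|\le C\|\mathcal L\|\,\varsigma\sqrt{XZ}.$$

Removing the means can only decrease the expected squares in (11). After doing so, expand the right side of (12). The part that is quadratic in $\chi$ equals $\frac12\operatorname{tr}((\mathcal T^\top\mathcal T-I)\varsigma N)=\varsigma X/2$. The cross terms of $\chi$ and $\bar\xi$ vanish. So the right side of (12) is at least
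$$cZ+\frac{\varsigma X}2-C\varsigma\sqrt{XZ}-C\Big(\varsigma+\frac1n\Big)Z-\frac{C_\tau}n\ \ge\ \frac{\varsigma X}4-\frac{C_\tau}n .$$
The last inequality holds for large $n$ and a small $\varsigma$ that depends only on $K$ and the dimensions. Lemma 2 gives $\liminf_n\mathrm{PoI}_n\ge\varsigma X_\tau/(4\kappa\tau)$, where $X_\tau=\lim_{m\to\infty}X$.

Apart from a zero block row, the limit of $\mathcal T$ is a block Toeplitz section of $\mathsf T$. It differs from the block circulant matrix with symbol $\mathsf T$ by a matrix whose Frobenius norm is bounded in $\tau$. Both have bounded operator norm, and the positive part is 1-Lipschitz in the Frobenius norm. Hence
$$\lim_{\tau\to\infty}\frac{X_\tau}\tau=\frac1{2\pi}\int_{-\pi}^\pi\big\|(\mathsf T^*\mathsf T-I)_+\big\|_F^2\,d\omega\ge\mathcal I .\qquad∎$$

Linear strategies are thus optimal up to a constant factor in the setting of Theorem 3. This fails in general. The next construction sends a large common signal as a phase, as in modulo modulation with side information [18]. The resulting interaction is Kuramoto's [19].

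**Theorem 4.** *Let $\kappa=1/300$ and $\eta>0$. There is a homogeneous team without sharing, with six states and three actions per agent, that satisfies Assumption 1 and has the following properties.*

- *(a) A nonlinear strategy has $J_n\le\eta$ for every $n$.*
- *(b) For every $n\ge4$, every deterministic affine strategy has $J_n\ge1/5$. Such a strategy may vary with the agent and with time, and may have arbitrary memory.*

*Proof.* The letters in this proof have only a local meaning. The state is $(p,q,o,r,z)$ and the action is $u=(s,d)$, where $o,s\in\mathbb R^2$ and the other entries are scalars. For $\epsilon\in(0,1]$, $a>0$ and independent standard Gaussian noises, let
$$\begin{gathered}p^i_{t+1}=w^{i,1}_t,\qquad q^i_{t+1}=a\bar p_t+w^{i,2}_t,\qquad o^i_{t+1}=\bar s_t+\epsilon w^{i,3}_t,\\ r^i_{t+1}=q^i_t+\epsilon w^{i,4}_t,\qquad z^i_{t+1}=r^i_t-d^i_t+\epsilon w^{i,5}_t,\end{gathered}$$
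$$c_t=\frac1n\sum_i\big[(z^i_t-\bar z_t)^2+\epsilon^2|u^i_t|^2\big].$$
Assumption 1 holds with $P=0$ for the deep tuple. For the local tuple, take $|x|_P^2=4q^2+2r^2+z^2$ and use $\mathcal R(P)\le Q+A^\top PGA\le P$.

(a) Let $\omega=\sqrt\epsilon$, $d^i_1=0$, and
$$s^i_t=(\cos\omega q^i_t,\ \sin\omega q^i_t),\qquad d^i_{t+1}=\omega^{-1}\big\langle(\sin\omega q^i_t,\,-\cos\omega q^i_t),\ o^i_{t+1}\big\rangle .$$
Then
$$d^i_{t+1}=\frac1{n\omega}\sum_j\sin\big(\omega(q^i_t-q^j_t)\big)+\sqrt\epsilon\,N^i_t .$$
Here $N^i_t$ is the component of $w^{i,3}_t$ along a unit vector determined by the past. So the $N^i_t$ and the scalar noises are independent standard Gaussian variables.

Put $\psi(x)=x-\sin(\omega x)/\omega$. Then
$$z^i_{t+2}-\bar q_t=\frac1n\sum_j\psi(q^i_t-q^j_t)+\epsilon w^{i,4}_t+\epsilon w^{i,5}_{t+1}-\sqrt\epsilon\,N^i_t .$$
For $t\ge2$, we have $q^i_t-q^j_t=w^{i,2}_{t-1}-w^{j,2}_{t-1}$, which does not involve $a$. The function $\psi$ is odd and nondecreasing, so $\psi(x-x')^2\le\psi(2x)^2+\psi(2x')^2$. Also $\sum_i(z^i_{t+2}-\bar z_{t+2})^2\le\sum_i(z^i_{t+2}-\bar q_t)^2$.

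By the Cauchy–Schwarz inequality, $n\sum_{t\le T}c_t$ is therefore bounded by a sum of $nT$ independent copies of
$$\Xi=8\psi(2w)^2+\epsilon^2\big(1+4w^2+4w'^2+4w''^2\big)+6\epsilon N^2,$$
where $w,w',w'',N$ are independent standard Gaussian variables. Thus $J_n\le\kappa^{-1}\log\mathbb E\,e^{\kappa\Xi}$.

As $\epsilon\to0$, $\Xi\to0$ pointwise. Since $|\psi(x)|\le2|x|$, we have $\Xi\le1+132w^2+4w'^2+4w''^2+6N^2$, and $132\kappa<1/2$. By dominated convergence, we can fix $\epsilon$ such that $J_n\le\eta$ for all $n$ and all $a$.

(b) Consider an affine strategy with finite cost. The Gaussian integral $\mathbb E\exp(\kappa n\sum_{t\le T}c_t)$ is finite for every $T$. Hence the linear part of the closed loop satisfies, for every deterministic noise sequence and every $k$,
$$\kappa\epsilon^2|u_k|^2\le\frac12\sum_{l<k}|w_l|^2,\tag{13}$$
where the norms run over all agents. We work with this linear part. Each $u^i_k$ is linear in the local innovations
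$$v^i_l=(p^i_l,\ q^i_l,\ o^i_l,\ r^i_l-q^i_{l-1},\ z^i_l-r^i_{l-1}+d^i_{l-1}),\qquad 2\le l\le k .$$
Fix $t\ge3$. The constants $K_1,K_2$ below depend only on $\epsilon$.

We first bound the coefficients within the window $\{t-1,t,t+1\}$. Prescribe innovations that vanish before the window and have $\bar p=0$ throughout it. The noise that produces them satisfies $|w_{k-1}|^2\le2\epsilon^{-2}(|v_k|^2+|u_{k-1}|^2)$. Three applications of (13) give $|u_k|\le K_1|v_{t-1:t+1}|$ in the window.

Now give agent $i$ a single unit innovation. If it is a $p$-entry, give another agent the opposite one. This shows that every coefficient of $v^i_{t-1:t+1}$ in $d^i_{t+1}$ has modulus at most $\sqrt2K_1$.

Let $k_i$ be the coefficient of $q^i_t$ in $d^i_{t+1}$. Apply the noise $w^{i,1}_{t-2}=1/a$ for all $i$, and no other noise. Then $q^i_t=1$ for all $i$. By (13), the root mean square of the actions is $O(1/a)$ at all times. All the other innovations in the window are therefore $O(1/a)$, and $d^i_{t+1}=k_i+O(1/a)$. Consequently,
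$$\Big(\frac1n\sum_ik_i^2\Big)^{1/2}\le K_2/a .$$

The vector $(w^{i,2}_{t-1})_i$ reaches $d^i_{t+1}$ only through $q^i_t$ and the two-dimensional signal $\bar s_t$. Its coefficient matrix in $z_{t+2}$ is thus $I-\operatorname{diag}(k_i)$ plus a matrix of rank at most two. Subtracting the mean $\bar z_{t+2}$ changes this by a matrix of rank at most one. The Frobenius distance from $I$ to the matrices of rank at most three is $\sqrt{n-3}$. So for $a\ge20K_2$ and $n\ge4$,
$$\mathbb E\,c_{t+2}\ge\Big(\sqrt{1-3/n}-K_2/a\Big)^2\ge\frac15 .$$
Jensen's inequality gives $J_n\ge1/5$. ∎

## V. Numerical Examples

**Example 1.** Consider the homogeneous scalar team
$$x^i_{t+1}=a\bar x_t+u^i_t+w^i_t,\qquad c_t=\frac1n\sum_i\big[(x^i_t)^2+(u^i_t)^2\big],$$
with $0<a<1$ and $W=1$. Put $\beta=2\kappa$. Assumption 1 holds for $\beta<1/(1+a^2)$. The local gain is $\theta=0$, and the deep fixed point solves $P=1+a^2P/(1+(1-\beta)P)$. Further,
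$$\bar\Sigma=\bar G=\frac1{1-\beta P},\qquad F=a\bar G,\qquad\bar HD^2=1+a^2P\bar G-P .$$

*No sharing.* Here $\gamma=\beta\bar G\bar HD^2/(1-F)^2$ if $F<1$, and $\gamma=\infty$ otherwise. Direct calculation gives
$$\beta\bar G\bar HD^2-(1-F)^2=\bar G\big(\beta-(1-a)^2\big).$$
By continuity in $\beta$, this identity also shows that $F<1$ for $\beta\le(1-a)^2$. Theorems 1–3 imply that the price vanishes if and only if $\kappa\le\kappa_c:=(1-a)^2/2$. The function $\Gamma$ has a nondegenerate maximum, so the limiting price is of order $(\kappa-\kappa_c)^{5/2}$ just above $\kappa_c$. For $a=0.9$, we get $\kappa_c=0.005$, although Assumption 1 holds up to $\kappa\approx0.276$.

*Delayed sharing.* Let $y_t=\bar x_{t-d}$. An invisible path vanishes except in its last $d$ entries. The denominator minus the numerator of (4) is then a tridiagonal form. Its off-diagonal entries are $-a$, and its diagonal entries are $1+a^2-\beta$, except that the last is reduced by $a^2\bar G$.

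For $a=0.9$ and $\kappa=0.05$, we have $a^2\bar G\approx0.955$. The pivots before this reduction are $1.710$, $1.236$, $1.055$ and $0.942$. Hence the price is $O(1/n)$ for $d\le3$ and is bounded away from zero for $d\ge4$.

*Polling.* Suppose that the mean state of a fixed fraction $p$ of the agents is shared. Add the centered and normalized indicator of this group as a second, uncoupled feature. This adds $(1-\beta)p/(1-p)$ to the diagonal of the above form, whose size is now arbitrary. Long constant paths give $\gamma>1$ whenever
$$p<\frac{\beta-(1-a)^2}{1-(1-a)^2}.$$
For the above values, a fraction below $1/11$ leaves a positive price, however large the population is.

**Example 2.** Replace $a\bar x_t$ in Example 1 by $a(\alpha^i)^\top\bar x_t$, with $f$ features, and let $y_t=C\bar x_t$. Paths along any nonzero vector in $\ker C$ reproduce the ratios of the case without sharing. So for $(1-a)^2<\beta<1/(1+a^2)$, the price vanishes if and only if $\operatorname{rank}C=f$. No static linear compression of the deep states is adequate for this team.

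## VI. Implementation

The results suggest three design steps, none of whose dimensions depends on $n$.

- **Computing the gains.** The gains $\theta(s)$ and $\bar\theta$ solve $S+1$ single-agent risk-sensitive problems. They can be found by iterating (1), or by policy gradient methods under the conditions of [5], [20].
- **Choosing the pattern.** For each $\tau$, the supremum in (4) is a generalized eigenvalue. A single value above one certifies that no algorithm can close the gap with that pattern.
- **Running the filter.** If $y_t=C\bar x_t$ and $\gamma<1$, the strategy of Theorem 1 is $u^i_t=\theta_ix^i_t+\Psi_iD\hat x_t$, where $\hat x_t$ is computed as follows.

The estimate $\hat e_t$ is a conditional mean under the Gaussian density proportional to $\exp(-q_t)$. It therefore follows the risk-sensitive Kalman recursion [13], [14]. Starting from $\hat x_1=0$ and $\Omega_1=0$,
$$\begin{gathered}Z_t=F\Omega_t(I-2\kappa M\Omega_t)^{-1}F^\top+\bar\Sigma,\qquad K_t=Z_tC^\top(CZ_tC^\top)^\dagger,\\ \Omega_{t+1}=(I-K_tC)Z_t,\qquad\hat x_{t+1}=(I-K_tC)(F+ED)\hat x_t+K_ty_{t+1}.\end{gathered}$$

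## VII. Conclusions

We studied linear quadratic deep structured teams with Gaussian noises, bounded influence factors and a risk factor proportional to the population. Except at the critical value $\gamma=1$, one index decides whether a periodic finite-memory linear sharing pattern recovers the centralized optimum. When it does not, the gap cannot be closed by signaling, randomization or observing boundedly many neighbors. For homogeneous teams without sharing, we found the order of the price near the threshold under a stability condition, and constructed teams in which affine strategies are arbitrarily inefficient. The critical case for general patterns and the exact price above the threshold remain open.
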